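\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{1_{\{#1\}}}

\title{Exact Conditions for the Consistency of $k$-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pollard's theorem says that empirical $k$-means clustering is consistent when the variance is finite. Blanchard, Jaffe and Zhivotovskiy showed that a finite mean is enough to define the problem but not to give consistency, and that forms of consistency return when small clusters are forbidden. We find the exact conditions in both settings.

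For every $k\ge2$ and in every separable Hilbert space, empirical $k$-means is consistent in probability if and only if $t^2\Pr[\norm X>t]\to0$, and almost surely if and only if the variance is finite. Suppose next that each cluster must contain $\gamma_n=o(n)$ points, with $\gamma_n$ nondecreasing. In $\R^d$, the excess distortion then vanishes in probability for every distribution with a finite optimal value if and only if $\gamma_n\to\infty$, and almost surely if and only if $\sum_n1/(n\gamma_n)<\infty$. In infinite dimension no such sequence works.

The proofs use a Rademacher bound that depends neither on the dimension nor on the norms of the centers. It also shows that with $p\in(2,4]$ moments, unmodified $k$-means attains the minimax rate $n^{-(1-2/p)}$.
\end{abstract}

\section{Introduction}

One of the oldest ways to summarize a distribution from samples is $k$-means clustering. Let $X,X_1,X_2,\ldots$ be i.i.d.\ with law $P$ on a real separable Hilbert space $H$. A \emph{codebook} is a nonempty set $C\subset H$ of at most $k$ points, called centers. Its \emph{distortion} is $\E\min_{c\in C}\norm{X-c}^2$. \emph{Empirical $k$-means} returns a codebook $C_n$ that minimizes $\sum_{i\le n}\min_{c\in C}\norm{X_i-c}^2$. The classical justification for this procedure is the following.

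\begin{theorem}[\citealp{pollard}]
Let $H=\R^d$ and $\E\norm X^2<\infty$, and suppose that for each $j\le k$ the optimal set of $j$ centers is unique. Then $C_n$ converges almost surely to the optimal codebook.
\end{theorem}

For $k=1$ the only center is the sample mean, and a finite first moment suffices. As \citet{bjz} point out, a first moment also suffices to pose the problem for every $k$. Instead of minimizing the distortion, which may be infinite, one maximizes the \emph{gain}
\[
G(C)=\E g_C(X),\qquad g_C(x)=\norm x^2-\min_{c\in C}\norm{x-c}^2=\max_{c\in C}\bigl(2\ip cx-\norm c^2\bigr).
\]
We write $G^*=\sup_CG(C)$, call $G^*-G(C)$ the \emph{excess distortion}, and denote the set of maximizers by $\Opt$.

One might therefore hope that Pollard's theorem needs only a first moment. \citeauthor{bjz} refuted this. For $k=2$ and a symmetric real $X$ with $\Pr[|X|\ge t]=t^{-2}$, $t\ge1$, the optimum is unique, yet the empirical centers fail to converge. They traced the failure to clusters made of very few outliers, and recovered forms of consistency by requiring the clusters to be balanced. This leaves two questions. For exactly which distributions is $k$-means consistent? And exactly how much balance is needed for the others? We answer both.

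Throughout, $k\ge2$, $\E\norm X<\infty$, and the support of $P$ has at least $k$ points. Let $d(C,\Opt)$ be the infimum of the Hausdorff distances from $C$ to members of $\Opt$. Empirical $k$-means is \emph{consistent} if $\Opt$ is nonempty and bounded and $d(C_n,\Opt)\to0$. When the optimum is unique, this is convergence to the optimum. Our first result answers the first question.

\begin{theorem}[Characterization of consistency]\label{t:char}
In every separable Hilbert space:
\begin{enumerate}
\item Empirical $k$-means is consistent in probability if and only if $\lim_{t\to\infty}t^2\Pr[\norm X>t]=0$.
\item It is almost surely consistent if and only if $\E\norm X^2<\infty$. If $\E\norm X^2=\infty$, then almost surely the sequence $(C_n)$ is unbounded.
\end{enumerate}
\end{theorem}

The main content is the ``if'' direction of the first item, which applies to distributions under which every codebook has infinite distortion.

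\begin{example}
Suppose that $\Pr[\norm X>t]=1/(t^2\ln t)$ for large $t$. At any given large sample size, the empirical centers are close to optimal ones with high probability. Nevertheless, along almost every sample sequence they make arbitrarily distant excursions.
\end{example}

For the second question, call a codebook \emph{$\gamma$-balanced} if the sample points can be assigned to nearest centers so that every center receives at least $\gamma$ of them. A \emph{balance sequence} is a nondecreasing sequence of integers $1\le\gamma_n\le n$ with $\gamma_n=o(n)$; linear growth would exclude optimal clusters of small mass. \emph{Balanced $k$-means} returns a $\gamma_n$-balanced codebook $\widehat C_n$ whose empirical distortion is within $1/n$ of the infimum over such codebooks. The sequence is \emph{weakly universal} for $H$ if $G(\widehat C_n)\to G^*$ in probability for every $P$ with $G^*<\infty$. It is \emph{strongly universal} if the convergence is almost sure.

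\begin{theorem}[The amount of balance needed]\label{t:bal}
Let $(\gamma_n)$ be a balance sequence.
\begin{enumerate}
\item It is weakly universal for $\R^d$ if and only if $\gamma_n\to\infty$.
\item It is strongly universal for $\R^d$ if and only if $\sum_n\frac1{n\gamma_n}<\infty$.
\item It is never weakly universal for an infinite-dimensional $H$.
\end{enumerate}
\end{theorem}

Thus clusters of size $(\ln n)^{1+\eps}$ give almost sure convergence in $\R^d$, while clusters of size $\ln n\cdot\ln\ln n$ do not, even on the line.

The theorem also governs the centers. Call $P$ \emph{well-posed} if $\Opt$ is nonempty and bounded, and $G(C_m)\to G^*$ implies $d(C_m,\Opt)\to0$. Since $G$ is Lipschitz on bounded families of codebooks, the two kinds of convergence are equivalent for such $P$. Our counterexamples are well-posed. Hence the same three statements hold for convergence of the centers, over all well-posed distributions.

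\paragraph{Rates of convergence.}
The same tool gives finite-sample bounds between two and four moments. Let $\kappa=\min\{k^2,\,k\ln^3(2n)\}$. Here and below, $K$ denotes an absolute constant that may change between occurrences.

\begin{theorem}[Minimax rate]\label{t:rate}
Let $2<p\le4$ and $\E\norm{X-\E X}^p\le\sigma^p$. Then
\[
\E\bigl[G^*-G(C_n)\bigr]\le K\sigma^2(\kappa/n)^{1-2/p}.
\]
Conversely, if $n\ge k$ and $\dim H\ge\log_2(3k+1)$, then every estimator has expected excess distortion at least $\sigma^2(k/n)^{1-2/p}/K$ on some such distribution. In smaller dimension the lower bound holds with $Kk^2$ in place of $K$.
\end{theorem}

For fixed $k$ the two bounds match up to a constant. For $p>4$, the case $p=4$ gives the rate $n^{-1/2}$, which in general cannot be improved even for bounded data \citep{bll}.

\subsection{Related work}

\paragraph{Consistency of $k$-means.}
Pollard's theorem has been extended far beyond Euclidean space; see \citet{jaffe} and the references there. In particular, the ``if'' direction in the second item of Theorem~\ref{t:char} is not new. The closest work is that of \citet{bjz}. The first-moment formulation, the role of outlying clusters, and the use of balance to control them are theirs. They give counterexamples, and sufficient conditions with cluster sizes that are linear or polylogarithmic in $n$. To our knowledge, no necessary and sufficient condition was known for either procedure.

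\paragraph{Finite-sample bounds.}
For bounded data in a Hilbert space, \citet{bdl} obtained the rate $k/\sqrt n$ by Rademacher contraction. The factor $k$ can be reduced to $\sqrt k$ at the price of logarithms \citep{fmn}. Our treatment of the maximum over $k$ centers follows these two approaches. For unbounded data, the uniform deviation bounds of \citet{td} and \citet{bachem} need at least four moments and depend on the dimension. \citet{bjl} and \citet{kkz} study robust replacements for $k$-means. The latter need only two moments, but their bounds involve the norms of the optimal centers or the mass of the lightest optimal cluster. Theorem~\ref{t:rate} concerns the unmodified procedure and involves none of these quantities.

\paragraph{Uniform convergence over unbounded parameters.}
\citet{alon} control the empirical revenues of all prices simultaneously by splitting the range of prices along nested tail events. They also show, by the second Borel--Cantelli lemma, that almost sure uniform convergence fails when the mean valuation is infinite. We use both devices, with $\norm c^2$ in the role of the price and $\norm X^2$ in that of the valuation. Voronoi cells are not nested, so within each range we use contraction rather than a bound on a distribution function.

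\subsection{Paper organization}
Section~\ref{s:erm} states the Rademacher bound and applies it to empirical $k$-means. Section~\ref{s:bal} proves Theorem~\ref{t:bal}. The Rademacher bound is proved in Section~\ref{s:rad}, and Section~\ref{s:disc} lists remaining questions. The appendices contain a compactness argument and the minimax lower bound.

\section{Consistency of Empirical $k$-Means}\label{s:erm}

\subsection{Model}

Let $P_n$ be the empirical measure, write $Qf=\int f\,dQ$, and let $G_n(C)=P_ng_C$. Minimizing the empirical distortion is the same as maximizing $G_n$. All results hold for every measurable choice of $C_n$ and $\widehat C_n$. The closed ball of radius $R$ about the origin is $B_R$, and $B_\infty=H$.

Given a parameter $r\ge0$, define
\[
w(x)=\norm x+r,\qquad b(x)=2r\norm x+r^2,
\]
\[
\phi_c(x)=\bigl(w(x)^2-\norm{x-c}^2\bigr)_+=\bigl(2\ip cx-\norm c^2+b(x)\bigr)_+,\qquad f_C=\max_{c\in C}\phi_c .
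\]
We add a superscript $r$ when needed. If $C$ meets $B_r$, then $f_C=g_C+b$. For $r=0$ we have $f^0_C=(g_C)_+$ for every $C$. The point of the definition is that a distant center affects only distant points:
\begin{equation}\label{e:env}
0\le\phi_c\le w^2,\qquad \phi_c\le2(\norm c+r)\,w\,\ind{w>\norm c/2}.
\end{equation}
Indeed, $b\le2rw$, and $\phi_c(x)>0$ forces $\norm c<\norm x+w(x)\le2w(x)$.

\begin{lemma}[Rademacher bound]\label{l:rad}
Let $x_1,\ldots,x_n\in H$, $w_i=w(x_i)$, and $r\le R\le\infty$. For independent uniform signs $\xi_i$,
\[
\E\sup_{C\subset B_R}\Bigl|\sum_i\xi_if_C(x_i)\Bigr|\le Kk\Bigl(\sum_iw_i^2\min\{w_i,R\}^2\Bigr)^{1/2}.
\]
If $R=\infty$, the factor $k$ can be replaced by $\sqrt\kappa$.
\end{lemma}

We use the lemma through the uniform deviation and its truncation at a level $L<\infty$:
\[
Z_n(R)=\sup_{C\subset B_R}\bigl|(P_n-P)f_C\bigr|,\qquad
W_n(R,L)=n\sup_{C\subset B_R}\bigl|(P_n-P)f_C\ind{w\le L}\bigr|.
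\]
By separability and continuity in the centers, these suprema are measurable. Clearly,
\begin{equation}\label{e:split}
Z_n(R)\le\frac{W_n(R,L)}n+P_nw^2\ind{w>L}+\sup_{C\subset B_R}Pf_C\ind{w>L}.
\end{equation}
Symmetrization bounds the $L^1$ and $L^4$ norms of $W_n$ by twice those of the corresponding Rademacher supremum. Conditionally on the sample, Kahane's inequality bounds the $L^4$ norm of that supremum by $K$ times its $L^1$ norm \citep[Lemma 6.3 and Theorem 4.7]{lt}. Applying Lemma~\ref{l:rad} to the points with $w\le L$ gives
\begin{align}
\E W_n(\infty,L)&\le K\bigl(\kappa n\,Pw^4\ind{w\le L}\bigr)^{1/2},\label{e:first}\\
\E W_n(R,L)^4&\le Kk^4\bigl((nPY)^2+nPY^2\bigr),\qquad Y=w^2\min\{w,R\}^2\ind{w\le L}.\label{e:fourth}
\end{align}

Finally, let $\tau(u)=\sup_{t\ge u}t^2P(w>t)$ and $\tau_X=\sup_{t>0}t^2\Pr[\norm X>t]$. Integrating the tail gives $Pw\ind{w>u}\le2\tau(u)/u$. So by \eqref{e:env}, whenever $u=\max\{L,\norm c/2\}$ is positive,
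\begin{equation}\label{e:bias}
P\phi_c\ind{w>L}\le\frac{4(\norm c+r)\,\tau(u)}u .
\end{equation}
Taking $r=L=0$ gives $P\phi^0_c\le8\tau_X$ for every $c$.

\subsection{Quantitative bounds on the excess distortion}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:rate}]
Translate so that $\E X=0$, and take $r=4\sigma$. Let $S_n=P_n\norm x^2$ and $V_n=S_n-\E\norm X^2$. We claim that
\begin{equation}\label{e:regret}
G^*-G(C_n)\le2Z_n(\infty)+6|V_n|.
\end{equation}
For every $x$ we have $\min_{c\in C}\norm c\le\norm x+\min_{c\in C}\norm{x-c}$. Averaging over $P$ shows that every $C$ with $G(C)\ge G(\{0\})=0$ meets $B_{2\sigma}$. Averaging over $P_n$ shows that $C_n$ has a center $c$ with $\norm c\le2\sqrt{S_n}$.

If $S_n\le4\sigma^2$, then all these codebooks meet $B_r$, and $G(C)-G(C_n)=P(f_C-f_{C_n})\le2Z_n(\infty)$. Otherwise $V_n\ge3\sigma^2$, and the distortion of $C_n$ is at most
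\[
\E\norm{X-c}^2\le\sigma^2+4S_n\le5\sigma^2+4V_n\le6V_n.
\]
This proves \eqref{e:regret}.

Since $Pw^p\le(5\sigma)^p$ and $f_C\le w^2$, Equations \eqref{e:split} and \eqref{e:first} give
\[
\E Z_n(\infty)\le K\bigl(\kappa\sigma^pL^{4-p}/n\bigr)^{1/2}+K\sigma^pL^{2-p}.
\]
The same bound holds for $\E|V_n|$: truncate at $\norm x\le L$ and bound the variance of the truncated part. Now take $L=\sigma(n/\kappa)^{1/p}$.
\end{proof}

The lower bound is proved in Appendix~\ref{a:lower}.

\subsection{A characterization of consistency}

Without a second moment, we need another way to keep one center near the origin.

\begin{lemma}\label{l:anchor}
Suppose that $\tau_X<\infty$. Then $G^*<\infty$, and there is $r>0$ with $P(B_{r/4})>1/2$ such that:
\begin{enumerate}
\item Every codebook with $G(C)\ge-1$ meets $B_r$.
\item If $P_n(B_{r/4})\ge1/2$ and $Z^0_n(R)\le1/2$, then every $C\subset B_R$ with $G_n(C)\ge-1$ satisfies
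\[
|G_n(C)-G(C)|\le Z_n^r(R)+|(P_n-P)b^r|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $G(C)\le Pf_C^0\le8k\tau_X$. Choose $r$ with $P(B_{r/4})>1/2$ and $r^2/4\ge8k\tau_X+2$. If $C$ misses $B_r$, then $g_C\le-r^2/2$ on $B_{r/4}$. Hence $G(C)\le Pf_C^0-r^2/4\le-2$. Under the hypotheses of the second item, likewise $G_n(C)\le P_nf^0_C-r^2/4\le-3/2$. So in both items $C$ meets $B_r$, and then $g_C=f_C^r-b^r$.
\end{proof}

The next lemma passes from gains to centers. It is proved in Appendix~\ref{a:compact}.

\begin{lemma}\label{l:posed}
Each of the following conditions implies that $P$ is well-posed:
\begin{enumerate}
\item $G^*<\infty$, and every sequence of codebooks with $G(C_m)\to G^*$ is bounded.
\item $t^2\Pr[\norm X>t]\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:char}]
We begin with necessity. Since $k\ge2$ and $g_{\{0,X_i\}}\ge0$, we have $G_n(C_n)\ge G_n(\{0,X_i\})\ge\norm{X_i}^2/n$ for each $i\le n$. On the other hand, $g_C(x)\le2\rho\norm x$ when $C\subset B_\rho$. Thus
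\[
C_n\subset B_\rho\quad\Longrightarrow\quad\max_{i\le n}\norm{X_i}^2\le2\rho n\,P_n\norm x .
\]
Recall that $P_n\norm x\to\E\norm X$ almost surely. Consistency in probability therefore gives a constant $M>0$ with $\Pr[\max_{i\le n}\norm{X_i}^2\le Mn]\to1$. This means that $n\Pr[\norm X^2>Mn]\to0$, and the tail condition follows by monotonicity. If $\E\norm X^2=\infty$, then $\sum_n\Pr[\norm{X_n}^2>Mn]=\infty$ for every $M$. By the second Borel--Cantelli lemma, $\limsup_n\norm{X_n}^2/n=\infty$ almost surely, so $(C_n)$ is unbounded.

For sufficiency, suppose that $t^2\Pr[\norm X>t]\to0$, and fix any $r\ge0$. Then $\tau(u)\to0$. Apply \eqref{e:split} with $R=\infty$ and $L=\sqrt n\ge r$. We have
\[
Pw^4\ind{w\le L}\le\int_0^L4t^3P(w>t)\,dt=o(n),
\]
so the first term tends to $0$ in expectation by \eqref{e:first}. The second term is nonzero with probability at most $nP(w>\sqrt n)\to0$. The third is at most $12k\tau(\sqrt n)\to0$ by \eqref{e:bias}, because $\norm c+r\le3u$. Hence $Z_n(\infty)\to0$ in probability.

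If moreover $\E\norm X^2<\infty$, keep $L$ fixed instead. By \eqref{e:fourth}, $\E(W_n(\infty,L)/n)^4=O(n^{-2})$, so the first term tends to $0$ almost surely. Then $\limsup_nZ_n(\infty)\le2Pw^2\ind{w>L}$ almost surely, and letting $L\to\infty$ gives $Z_n(\infty)\to0$ almost surely.

Since $G_n(C_n)\ge0$, Lemma~\ref{l:anchor} now gives $G_n(C_n)-G(C_n)\to0$ in the respective sense. The strong law, applied to countably many fixed codebooks, gives $\liminf_nG_n(C_n)\ge G^*$ almost surely. Hence $G(C_n)\to G^*$, and Lemma~\ref{l:posed} completes the proof.
\end{proof}

\section{Balanced $k$-Means}\label{s:bal}

We first explain where the series in Theorem~\ref{t:bal} comes from. Under a $t^{-2}$ tail, balance confines the centers to radius about $\sqrt{n/\gamma_n}$. A single observation of norm $\sqrt{n\gamma_n}$ can still add a constant to the empirical gain of such a center. The $n$th observation is that large with probability about $1/(n\gamma_n)$.

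Since $\gamma_n$ is nondecreasing, $\sum_n1/(n\gamma_n)$ converges if and only if $\sum_j1/\gamma_{2^j}$ does.

\subsection{Sufficiency}

In $\R^d$, $G^*<\infty$ implies $\tau_X<\infty$. Indeed, $G^*\ge G(\{0,tv\})\ge t^2\Pr[\ip vX\ge t]$ for every unit vector $v$, and a union bound over the signed coordinate vectors gives $\tau_X\le2d^2G^*$. The positive statements of Theorem~\ref{t:bal} therefore follow from the next proposition.

\begin{prop}
Let $H$ be any separable Hilbert space, and suppose that $\tau_X<\infty$ and $\gamma_n\to\infty$. Then $G(\widehat C_n)\to G^*$ in probability. If $\sum_n1/(n\gamma_n)<\infty$, the convergence is almost sure.
\end{prop}

\begin{proof}
Let $N$ be a large power of two. We treat all $n\in[N,2N)$ together. Set
\[
\gamma=\gamma_N,\qquad t=\sqrt{4\tau_XN/\gamma},\qquad R=4t,\qquad L=\sqrt{N\gamma}.
\]
Then $t\to\infty$, and $L/R$ is a constant multiple of $\gamma$. Constants in $O(\cdot)$ may depend on $P,k,r,\eps$.

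\begin{claim}\label{c:radius}
Outside an event of probability $2/\gamma$, we have $\widehat C_n\subset B_R$ for every $n\in[N,2N)$ with $P_n\norm x\le\E\norm X+1$.
\end{claim}

\begin{proof}
The number of $i\le2N$ with $\norm{X_i}>t$ is binomial with mean at most $\gamma/2$. By Chebyshev's inequality, it is less than $\gamma$ outside an event of probability $2/\gamma$. In that case, each center $c\in\widehat C_n$ is a nearest center to some $x\in B_t$. If $c_0$ is a center of least norm, then
\[
\norm c\le t+\norm{x-c}\le t+\norm{x-c_0}\le2t+\norm{c_0}.
\]
Suppose that $\norm{c_0}\ge2t$. Then all centers have norm between $\norm{c_0}$ and $2\norm{c_0}$, so
$G_n(\widehat C_n)\le4\norm{c_0}P_n\norm x-\norm{c_0}^2<-1$ for large $N$. This is impossible, because $\{0\}$ is balanced and has gain $0$. Hence $\norm{c_0}<2t$, and the claim follows.
\end{proof}

\begin{claim}\label{c:dev}
For fixed $r\ge0$ and $\eps>0$, we have $\Pr\bigl[\max_{N\le n<2N}Z_n(R)>2\eps\bigr]=O(1/\gamma)$.
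\end{claim}

\begin{proof}
Note that $\tau(0)<\infty$. We bound the three terms of \eqref{e:split}. The second vanishes for all $n<2N$ outside an event of probability $2N\tau(0)/L^2=O(1/\gamma)$. By \eqref{e:bias}, the third is $O(R/L)$, which is less than $\eps$ for large $N$.

For the first term, integrating the tail gives $Pw^4\ind{w\le u}\le2\tau(0)u^2$ and $Pw^2\ind{R<w\le L}\le\tau(0)(1+2\ln(L/R))$. So the function $Y$ in \eqref{e:fourth} satisfies $PY=O(R^2\ln\gamma)$ and $PY^2=O(R^4L^2)$. Consequently,
\[
\E W_{2N}(R,L)^4=O\Bigl(\frac{N^4\ln^2\gamma}{\gamma^2}+\frac{N^4}\gamma\Bigr)=O\Bigl(\frac{N^4}\gamma\Bigr).
\]
For fixed $R$ and $L$, the sequence $W_n(R,L)$ is a supremum of absolute values of martingales, and hence a submartingale. Doob's inequality gives $\Pr[\max_{n\le2N}W_n(R,L)>\eps N]=O(1/\gamma)$.
\end{proof}

Apply Claim~\ref{c:dev} with $r=0$ and with the $r$ of Lemma~\ref{l:anchor}. Together with Claim~\ref{c:radius}, that lemma and the strong law, it shows that $G_n(\widehat C_n)-G(\widehat C_n)\to0$ in probability. If $\sum_j1/\gamma_{2^j}<\infty$, the Borel--Cantelli lemma makes this convergence almost sure.

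It remains to show that $\liminf_nG_n(\widehat C_n)\ge G^*$ almost surely. Take any fixed codebook, break ties in a fixed order, and delete the centers whose cells have probability zero. This does not change its gain. Since $\gamma_n=o(n)$, the resulting codebook is almost surely balanced for all large $n$, and its empirical gain converges to its gain. Apply this to countably many codebooks whose gains approach $G^*$.
\end{proof}

\subsection{Necessity}

One construction gives all three negative statements. Fix a unit vector $e$, let $P_0$ be uniform on $\{e,2e,\ldots,ke\}$, and put $\rho=4k$. We use
\[
P=(1-q)P_0+Q,
\]
where $Q$ is a measure of mass $q$ carried by points of norm at least $\rho$, each of which is a positive multiple of $e$ or orthogonal to $e$. We require
\begin{equation}\label{e:small}
\sup_cQ\phi_c^0\le\frac1{8k},\qquad2\rho\,Q\norm x\le\frac1{16k}.
\end{equation}
In particular, $q\le1/(16k)$ and $\E\norm X<k+1$.

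\begin{claim}\label{c:gap}
$P$ is well-posed, and every codebook $C\not\subset B_\rho$ has $G(C)\le G^*-1/(8k)$.
\end{claim}

\begin{proof}
Suppose that $m\ge1$ centers of $C$ lie outside $B_\rho$. We first check that the $P_0$-distortion of $C$ is at least $m/(2k)$. If one of these centers is nearest to an atom of $P_0$, the distortion is at least $9k$. Otherwise the $k$ atoms form at most $k-m$ clusters. For $s$ points at mutual distances at least $1$, the squared distances to any center sum to at least $\binom s2/s=(s-1)/2$. Summing over clusters and dividing by $k$ gives $m/(2k)$.

Using \eqref{e:small} for the remaining part of $P$,
\[
G(C)\le(1-q)\Bigl(P_0\norm x^2-\frac m{2k}\Bigr)+\frac m{8k}+\frac1{16k}\le(1-q)P_0\norm x^2-\frac3{16k}.
\]
On the other hand, $G(\{e,\ldots,ke\})\ge(1-q)P_0\norm x^2-q$. This proves the gap. Codebooks inside $B_\rho$ have gain at most $2\rho\E\norm X$, so the first condition of Lemma~\ref{l:posed} holds.
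\end{proof}

Let $h=1/(128k)$ and $M=4\rho(k+2)$, and set
\[
T_n=\tfrac12\sqrt{hn/\gamma_n},\qquad L_n=Mn/T_n .
\]
Then $T_n\to\infty$ and $L_n\ge T_n$. For large powers of two $n$, consider the following events:
\begin{itemize}
\item $A_n$: at least $\gamma_n$ of the $X_i$ with $n/2<i\le3n/4$ lie in $\{se:s>T_n/2\}$.
\item $E_n$: some $X_i$ with $3n/4<i\le n$ has $\norm{X_i}\ge L_n$.
\end{itemize}
These events depend on disjoint sets of observations, so they are mutually independent.

\begin{claim}\label{c:fail}
Almost surely, for all large powers of two $n$, the event $A_n\cap E_n$ implies $\widehat C_n\not\subset B_\rho$.
\end{claim}

\begin{proof}
Let $X_i$ witness $E_n$, let $v=X_i/\norm{X_i}$, and let $c=T_n(e+v)/2$. Either $v=e$ or $v\perp e$. In both cases,
\[
\ip ce=\ip cv\ge T_n/2,\qquad\norm c^2=T_n\ip ce .
\]
Thus $se$ is closer to $c$ than to $0$ exactly when $s>T_n/2$. On $A_n$, the cell of $c$ in the codebook $\{0,c\}$ has at least $\gamma_n$ points. The cell of $0$ contains the atoms of $P_0$, which eventually account for more than $n/2\ge\gamma_n$ points. So $\{0,c\}$ is balanced, and
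\[
G_n(\{0,c\})\ge\frac{\ip cv\,(2\norm{X_i}-T_n)}n\ge\frac{T_nL_n}{2n}=2\rho(k+2).
\]
Eventually, every codebook inside $B_\rho$ has empirical gain at most $2\rho P_n\norm x\le2\rho(k+1)$.
\end{proof}

\begin{proof}[Proof of the negative statements in Theorem~\ref{t:bal}]
Let $Q_1$ be the measure on $\{se:s>\rho\}$ with $Q_1\{se:s>t\}=h/t^2$ for $t\ge\rho$. Then $2\rho Q_1\norm x=4h$, and $\sup_cQ_1\phi_c^0\le8h$ by the computation in \eqref{e:bias}. So $Q_1$ uses at most half of each bound in \eqref{e:small}.

If $Q$ agrees with $Q_1$ on the multiples of $e$, then the count in $A_n$ is binomial with mean $4\gamma_n$ for large $n$. By Chebyshev's inequality, $\Pr[A_n]\ge5/9$. Also,
\[
\Pr[E_n]\ge1-\exp\Bigl(-\frac{nh}{4L_n^2}\Bigr)=1-\exp\Bigl(-\frac{h^2}{16M^2\gamma_n}\Bigr)\ge\frac{h^2}{32M^2\gamma_n}.
\]

First take $Q=Q_1$. If $\gamma_n$ is bounded, then $\Pr[A_n\cap E_n]$ is bounded away from zero. If $\sum_j1/\gamma_{2^j}=\infty$, then almost surely $A_n\cap E_n$ occurs infinitely often. Claims~\ref{c:gap} and~\ref{c:fail} give the ``only if'' directions of the first two items.

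Now suppose that $H$ is infinite-dimensional, and let $e_1,e_2,\ldots$ be orthonormal and orthogonal to $e$. Choose increasing powers of two $n_j$ with $T_{n_j}\ge\rho$ and $2\rho\sum_jM/T_{n_j}\le1/(32k)$. Then choose integers $D_j$ with $\sum_jL_{n_j}^2/(n_jD_j)\le1/(16k)$. Take $Q=Q_1+Q_2$, where
\[
Q_2=\sum_j\frac1{n_jD_j}\sum_{l=1}^{D_j}\delta_{L_{n_j}e_l}.
\]
We have $Q_2\norm x=\sum_jM/T_{n_j}$. For any $L>0$ and any set $I$ of $s$ indices,
\[
\sum_{l\in I}\bigl(2L\ip c{e_l}-\norm c^2\bigr)\le2L\sqrt s\norm c-s\norm c^2\le L^2.
\]
Hence $\sup_cQ_2\phi^0_c\le\sum_jL_{n_j}^2/(n_jD_j)$, and $Q$ satisfies \eqref{e:small}. This time $\Pr[E_{n_j}]\ge1-\exp(-1/4)$ for every $j$. By Claims~\ref{c:gap} and~\ref{c:fail}, $G(\widehat C_n)$ does not converge to $G^*$ in probability.
\end{proof}

\section{A Rademacher Bound for Unbounded Centers}\label{s:rad}

We now prove Lemma~\ref{l:rad}. Points with $w_i=0$ contribute nothing and are discarded. We use the contraction principle \citep[Theorem 4.12]{lt}: if the $\psi_i$ are $1$-Lipschitz with $\psi_i(0)=0$, and $A\subset\R^n$ is bounded, then
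\[
\Bigl\|\sup_{a\in A}\Bigl|\sum_i\xi_i\psi_i(a_i)\Bigr|\Bigr\|_{L^2}\le2\Bigl\|\sup_{a\in A}\Bigl|\sum_i\xi_ia_i\Bigr|\Bigr\|_{L^2}.
\]
Its one-sided form says that applying the $\psi_i$ coordinatewise does not increase $\mathcal R(A)=\E\sup_{a\in A}\sum_i\xi_ia_i$.

\begin{proof}[Proof of Lemma~\ref{l:rad}]
We prove two claims about a single center, and then combine the centers.

\begin{claim}\label{c:one}
$\E\sup_{c\in B_R}\bigl|\sum_i\xi_i\phi_c(x_i)\bigr|^2\le K\sum_iw_i^2\min\{w_i,R\}^2$.
\end{claim}

\begin{proof}
Split the centers into shells. If $r>0$, use $S_r=B_r$ and $S_s=B_s\setminus B_{s/2}$ for $s=2r,4r,\ldots$. If $r=0$, then $\phi_0=0$, and we use $S_s=B_s\setminus B_{s/2}$ for $s=2^j$, $j\in\mathbb Z$. Only shells with $s\le2R$ meet $B_R$.

By \eqref{e:env}, a center in $S_s$ affects only the indices in $I_s=\{i:w_i>s/4\}$. Apply contraction with $\psi_i(a)=(a+b(x_i))_+-b(x_i)$. With all sums taken over $I_s$,
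\begin{align*}
\Bigl\|\sup_{c\in S_s}\Bigl|\sum\xi_i\phi_c(x_i)\Bigr|\Bigr\|_{L^2}
&\le\Bigl\|\sum\xi_ib(x_i)\Bigr\|_{L^2}+2\Bigl\|\sup_{c\in S_s}\Bigl|\sum\xi_i\bigl(2\ip c{x_i}-\norm c^2\bigr)\Bigr|\Bigr\|_{L^2}\\
&\le\Bigl(\sum b(x_i)^2\Bigr)^{1/2}+4s\Bigl(\sum\norm{x_i}^2\Bigr)^{1/2}+2s^2|I_s|^{1/2}\\
&\le14s\Bigl(\sum w_i^2\Bigr)^{1/2}.
\end{align*}
The last step uses $b(x_i)\le2sw_i$ and $s<4w_i$. Bound the square of the supremum over all shells by the sum of the squares. Index $i$ appears only in shells with $s\le4\min\{w_i,R\}$, and the geometric sum of $s^2$ over these is at most $K\min\{w_i,R\}^2$.
\end{proof}

\begin{claim}\label{c:cover}
For $0<\eps\le1$, the set $\{(\phi_c(x_i)/w_i^2)_{i\le n}:c\in H\}$ has an $\ell_\infty$ cover at scale $\eps$ of size at most $\exp\bigl(K\eps^{-2}\ln(2n/\eps)\bigr)$.
\end{claim}

\begin{proof}
Write $c=sv$ with $s\ge0$ and $\norm v=1$. Put $\alpha_i=\min\{s/w_i,2\}$ and $\beta_i=\ip v{x_i/w_i}$. Since $\phi_{sv}(x_i)=0$ for $s\ge2w_i$,
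\[
\phi_c(x_i)/w_i^2=\bigl(b(x_i)/w_i^2+2\alpha_i\beta_i-\alpha_i^2\bigr)_+ .
\]
This is a $K$-Lipschitz function of $(\alpha_i,\beta_i)\in[0,2]\times[-1,1]$, so it suffices to cover the vectors $\alpha$ and $\beta$ separately. Each coordinate of $\alpha$ is monotone in $s$. Hence, after rounding down to multiples of $\eps$, the vector $\alpha$ takes at most $2n/\eps+1$ values. For $\beta$ we use \citet[Theorem 4]{zhang}: the linear functionals of norm at most $1$, evaluated on $n$ points of a Euclidean unit ball, have an $\ell_\infty$ cover at scale $\eps$ of size at most $\exp(K\eps^{-2}\ln(2n/\eps))$.
\end{proof}

The identity $\max\{a,a'\}=(a+a'+|a-a'|)/2$ and one-sided contraction show that the coordinatewise maxima of vectors from $A$ and $A'$ have Rademacher average at most $\mathcal R(A)+\mathcal R(A')$. Adjoin the zero vector to the single-center class and apply this $k-1$ times. For a set containing zero, inserting absolute values costs at most a factor of $2$. Claim~\ref{c:one} now gives the first bound of the lemma.

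For the second bound, let $U=(\sum_iw_i^4)^{1/2}$. A maximum is $1$-Lipschitz in $\ell_\infty$. So by Claim~\ref{c:cover}, the vectors $(f_C(x_i)/w_i^2)_i\in[0,1]^n$ have covers of log-size $Kk\eps^{-2}\ln(2n/\eps)$. Chain through the scales $\eps=1,1/2,\ldots$, stopping at the first one below $n^{-1/2}$. After multiplying coordinate $i$ by $w_i^2$, each increment at scale $\eps$ has Euclidean norm at most $3\eps U$. By the sub-Gaussian maximal inequality, each scale contributes at most $KU\sqrt{k\ln(2n)}$. There are at most $K\ln(2n)$ scales, and the remainder is at most $n^{-1/2}\sum_iw_i^2\le U$. The total is at most $KU\sqrt k\ln^{3/2}(2n)$.
\end{proof}

\section{Discussion}\label{s:disc}

For every $k\ge2$, the consistency of empirical $k$-means is decided by the tail of $\norm X$ alone. The two conditions are those of the weak and the strong law of large numbers for a randomly signed copy of $\norm X^2$. Balance extends consistency of the excess distortion to every finite-valued problem in $\R^d$. It cannot do so in infinite dimension, where outliers spread over many orthogonal directions can dominate a sample while barely affecting the population problem.

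Several questions remain. In Theorem~\ref{t:rate} we do not know whether $\kappa$ can be replaced by $k$. If the optimum is unique but $G^*$ is also approached by codebooks that escape to infinity, Theorem~\ref{t:bal} controls the excess distortion and not the centers. Finally, our results concern global optima, and it would be interesting to know which tails local methods such as Lloyd's algorithm can tolerate.

\appendix

\section{Proof of Lemma~\ref{l:posed}}\label{a:compact}

\begin{proof}
No codebook with fewer than $k$ centers is optimal. Indeed, it misses some point $y$ of the support, and adding $y$ increases $g_C$ strictly near $y$ and decreases it nowhere. It follows that every open Voronoi cell of an optimal codebook has positive probability, since otherwise its center could be deleted.

Consider a bounded sequence with $G(C_m)\to G^*$. List the centers as $c_{m,1},\ldots,c_{m,k}$, with repetitions if necessary. Along a subsequence, each $c_{m,i}$ converges weakly to some $c_i$, and $\norm{c_{m,i}}^2\to\norm{c_i}^2+s_i$ with $s_i\ge0$. By dominated convergence,
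\[
G^*=\E\max_i\bigl(2\ip{c_i}X-\norm{c_i}^2-s_i\bigr)\le G(\{c_1,\ldots,c_k\}).
\]
So the limit is optimal, and the $c_i$ are distinct. If some $s_i$ were positive, the integrand would be strictly smaller than $g_{\{c_1,\ldots,c_k\}}$ on the open cell of $c_i$, and the inequality would be strict. Hence all $s_i$ vanish, and the centers converge in norm. Thus every bounded maximizing sequence has a subsequence that converges to an optimal codebook with exactly $k$ centers.

Under the first condition, this shows that $\Opt$ is nonempty and that every maximizing sequence approaches it. Any sequence in $\Opt$ is maximizing, so $\Opt$ is bounded.

It remains to derive the first condition from the second. Here $\tau_X<\infty$, so $G^*<\infty$. Take $r$ from Lemma~\ref{l:anchor}, and suppose that a maximizing sequence is unbounded. Pass to a subsequence along which each $c_{m,i}$ either stays bounded or tends to infinity in norm, with at least one of the latter kind. Let $C'_m$ consist of the bounded ones. For large $m$, both $C_m$ and $C'_m$ meet $B_r$. Therefore
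\[
G(C_m)-G(C_m')\le\sum_{c\in C_m\setminus C'_m}P\phi^r_c\to0,
\]
by \eqref{e:bias} with $L=0$. So $(C'_m)$ is a bounded maximizing sequence with at most $k-1$ centers, a contradiction.
\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{t:rate}}\label{a:lower}

\begin{proof}
We use rare distant atoms, as in the examples of \citet{bachem} and \citet{kkz}. Choose nonzero points $y_1,\ldots,y_{3k}\in B_1$ at mutual distances at least $\Delta$. By a volume argument we can take $\Delta=1/2$ when $\dim H\ge\log_2(3k+1)$. On a line we can take $\Delta=1/(3k)$. Put $q=1/(2n)$ and $R=\frac\sigma2((k-1)q)^{-1/p}$. For a uniformly random set $I$ of $k-1$ indices, let
\[
P_I=\bigl(1-(k-1)q\bigr)\delta_0+q\sum_{i\in I}\delta_{Ry_i}.
\]
Then $\E\norm{X-\E X}^p\le2^p\E\norm X^p\le\sigma^p$, and the optimal distortion is zero.

Each nonzero atom is absent from the sample with probability $(1-q)^n\ge1/2$. Given the sample, the unobserved part of $I$ is a uniformly random subset, of known size, of the at least $2k$ unobserved indices. Any codebook comes within distance less than $\Delta R/2$ of at most $k$ of the points $Ry_i$. So, in expectation, at least half of the unobserved atoms are at distance at least $\Delta R/2$ from the estimator's codebook. Averaged over $I$, the expected excess distortion is at least
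\[
\frac{k-1}4\cdot q\cdot\frac{\Delta^2R^2}4=\frac{\Delta^2\sigma^2}{64}\Bigl(\frac{k-1}{2n}\Bigr)^{1-2/p}\ge\frac{\Delta^2\sigma^2}{128}\Bigl(\frac kn\Bigr)^{1-2/p}.\qedhere
\]
\end{proof}

\end{document}
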